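# Inferring Causes without Faithfulness: A Complete Criterion for Tight Graphical Event Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the law of an observed event process forces one event type to be a cause of another. The competing explanations are graphical event models with arbitrary intensity functions, feedback, and latent types that may start before the recording. They must satisfy a tightness condition, which holds whenever intensities are bounded. No faithfulness is assumed. For observed laws on a finite window with intensities bounded above and away from zero, we give a necessary and sufficient condition in terms of Hilbert space factorizations of observed densities. For piecewise continuous laws it reduces to the presence of jumps at positive lags.

## 1 Introduction

Event streams are often shaped by processes that nobody records. Meek (2014) set the goal of sound and complete causal inference for such systems and gave sufficient conditions for one event type to cause another. That approach reads causal structure from process independence statements. It needs a faithfulness assumption, and it cannot tell whether $a$ causes $b$ when the two are observed alone and share a latent cause. In discrete time with finitely many possible records, some assumption of this kind is unavoidable, because a latent variable could select the whole record in advance.

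We show that continuous time is different, and we find exactly how much it reveals. Call $a$ a *definite cause* of $b$ if it is a cause of $b$ in every tight graphical event model that generates the observed law. Tightness is a weak form of boundedness. It imposes no smoothness, stationarity or functional form.

Split the observed types into sets $A$ and $B$, and consider the joint density of the first few events of $A$ and all events of $B$. If $B$ is process independent of $A$, this density is a function of the past times a function of the history of $B$. Our main result, for laws with intensities bounded above and away from zero, is that latent processes replace this product by an inner product. The law has a tight explanation with no directed path from $A$ to $B$ if and only if these densities are uniform limits of such inner products. The explanation we construct reproduces the entire law exactly and uses one latent type.

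Section 2 gives definitions. Section 3 proves the resulting criterion for definite causes and reduces it to a condition on jumps for piecewise continuous laws. These results treat the observed law as known. Section 4 applies the criterion to two standard model classes and gives an inequality that can be tested from samples. Section 5 covers related work and open questions.

## 2 Graphical Event Models and Cuts

An *event* is a pair $(t,l)$ of a time and a label, or type. A *history* $h$ is a finite set of events with distinct times. We write $|h|$ for its size, $h^{<t}$ for its events before $t$, and $t(h)$ for its last time, with $t(\emptyset)=0$. Densities refer to the measure $dh$ that is Lebesgue measure on the ordered times and counting measure on their number and labels. With $d$ labels on an interval of length $s$, we have $\int k^{|h|}dh=e^{kds}$.

Fix $T>0$. A *graphical event model* (GEM) consists of a finite directed graph $\mathcal G=\langle\mathcal L,\mathcal E\rangle$, a starting time $t_0\le0$, and measurable intensities $\lambda_l(t|h)\in[0,\infty)$. Cycles and self-edges are allowed. The intensity of $l$ depends only on $t$ and on the events of parents of $l$ in $h^{<t}$. The history on $[t_0,T]$ has density

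$$\prod_{l\in\mathcal L}\ell_l(h),\qquad \ell_l(h)=\exp\Big(-\int_{t_0}^T\lambda_l(t|h)\,dt\Big)\prod_{(t,l)\in h}\lambda_l(t|h),\tag{1}$$

which must integrate to one. Conversely, every density on histories has this form for the complete graph. If $R_t$ is the density of the events up to time $t$, its intensities are

$$\lambda_l(t|h)=R_t(h^{<t}\cup(t,l))\,/\,R_t(h^{<t}),\tag{2}$$

with $0/0=0$ (Daley and Vere-Jones 2003, Chapter 7). As in Meek (2014), $a$ is a *cause* of $b$ if $\mathcal G$ has a directed path from $a$ to $b$, and $An(B)$ consists of $B$ and its ancestors.

Let $\mathcal O\subseteq\mathcal L$ be the observed labels. The *record* is the set of events with labels in $\mathcal O$ and times in $[0,T]$. A GEM *generates* the law $P$ of its record. We call $P$ *regular* if its own intensities lie in $[c,\Lambda]$ for some $0<c\le1\le\Lambda$. Its density $p$ then satisfies

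$$c^{|h|}e^{-|\mathcal O|\Lambda T}\le p(h)\le\Lambda^{|h|}.\tag{3}$$

The intensities of the record are conditional expectations of those of the GEM. Hence a GEM with intensities in $[c,\Lambda]$ generates a regular law.

The *peak* of $l$ along a history is the least number that bounds $\lambda_l$ at the events of type $l$ and at almost all other times. Let $K$ be the largest peak over $l\in\mathcal L$. A GEM is *tight* if, for every $n$,

$$\varepsilon_n(k):=\operatorname*{ess\,sup}_{|h|\le n}\ \Pr(K>k\mid\text{record}=h)\longrightarrow0\qquad\text{as }k\to\infty.$$

Every GEM with bounded intensities is tight, whatever the bound. In particular, every regular law is generated by some tight GEM. For distinct $a,b\in\mathcal O$, we say that $a$ is a *definite cause* of $b$ under $P$ if $a$ is a cause of $b$ in every tight GEM that generates $P$.

A *cut* $(A,B)$ is a partition of $\mathcal O$ into two nonempty sets. We use $x$ for histories of $A$ and $y$ for histories of $B$, both on $[0,T]$. The *cut density* is

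$$f(x,y)=\int p(x\cup x'\cup y)\,dx',$$

where $x'$ ranges over histories of $A$ after $t(x)$. It is the joint density of the first $|x|$ events of $A$ and the complete history of $B$. In particular, $f(\emptyset,y)$ is the marginal density of $y$.

Let $\mathcal X_{m,n}$ be the set of pairs $(x,y)$ with $1\le|x|\le m$ and $|y|\le n$. The *past* of such a pair is $z=(x,y^{<t(x)})$. A *Gram function* on $\mathcal X_{m,n}$ has the form

$$\langle F(z),G(y)\rangle,$$

where $F$ and $G$ are bounded measurable maps into a separable real Hilbert space. A function is *tame* if, for every $\epsilon>0$, it is within $\epsilon$ of some Gram function almost everywhere. The cut is *tame* if $f$ is tame on every $\mathcal X_{m,n}$. This is a property of $P$ alone.

Direct sums and tensor products show that Gram functions form an algebra. Tame functions therefore form a uniformly closed algebra. By polynomial approximation, it contains $1/\theta$ whenever $\theta$ is tame and bounded below by a positive constant.

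## 3 Learning Causes from the Law of a Process

**Theorem 1 (Definite Causes).** *Let $P$ be regular and let $a,b\in\mathcal O$ be distinct. Then $a$ is a definite cause of $b$ if and only if no cut $(A,B)$ with $a\in A$ and $b\in B$ is tame.*

**Lemma 1.** *If a regular law is generated by a tight GEM with no directed path from $A$ to $B$, then the cut $(A,B)$ is tame.*

**Lemma 2.** *If $P$ is regular and the cut $(A,B)$ is tame, then $P$ is generated by a tight GEM with one latent label $u$ and no edge from $A$ to $B\cup\{u\}$.*

**Proof of Theorem 1:** If such a cut is tame, Lemma 2 gives a tight explanation in which $a$ is not a cause of $b$. Conversely, take a tight explanation in which $a$ is not a cause of $b$. Let $A$ consist of $a$ and its observed descendants, and let $B=\mathcal O\setminus A$. This cut is tame by Lemma 1. ∎

### 3.1 Absence of a causal relationship

**Proof of Lemma 1:** Put $\bar B=An(B)$ and $\bar A=\mathcal L\setminus\bar B$, so that $A\subseteq\bar A$. No intensity in $\bar B$ depends on $\bar A$. We may therefore generate the entire history of $\bar B$ first, and then the events of $\bar A$ in time order.

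Let $w$ denote the unrecorded events of $\bar B$, and $v$ the unrecorded events of $\bar A$ before $t(x)$. Almost everywhere on $\mathcal X_{m,n}$,

$$f(x,y)=\iint \ell_{\bar B}(y,w)\,\ell_{\bar A}(z,v,w)\,dv\,dw.$$

Here $\ell_{\bar B}$ is the product of the factors in (1) over $\bar B$, and $\ell_{\bar A}$ is the product over $\bar A$ with $T$ replaced by $t(x)$. The latter depends on $(x,y)$ only through $z$.

Fix $k\ge1$. Let $\chi_{\bar B}(y,w)$ indicate that all peaks in $\bar B$ are at most $k$. Let $\chi_{\bar A}(z,v,w)$ indicate the same for $\bar A$ up to time $t(x)$. Define functions of $w$ by

$$G(y)=\chi_{\bar B}\,\ell_{\bar B},\qquad F(z)=\int\chi_{\bar A}\,\ell_{\bar A}\,dv.$$

They are at most $k^{n+|w|}$ and $k^me^{k|\mathcal L|(T-t_0)}$, respectively. Thus $F$ and $G$ are bounded maps into $L^2(dw)$.

The difference $f-\langle F,G\rangle$ is the density of $(x,y)$ jointly with the event that one of the indicators vanishes. That event implies $K>k$. By (3), almost everywhere,

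$$0\le f-\langle F,G\rangle\le\int p(x\cup x'\cup y)\Pr(K>k\mid x\cup x'\cup y)\,dx'\le\sum_{j\ge0}\Lambda^{m+n+j}\frac{(|A|T)^j}{j!}\,\varepsilon_{m+n+j}(k).$$

The last sum tends to zero as $k\to\infty$, by dominated convergence. ∎

### 3.2 Constructing a latent common cause

The plan is to generate $y$ first and $x$ second. This requires $A$ to anticipate the future of $B$. We let a latent variable carry finitely many noisy summaries of $y$, and show that they supply exactly the anticipation needed.

Let $x^-$ be $x$ without its last event. Define

$$r(x,y)=f(x^-,y)-\sum_{a\in A}\int_{t(x^-)}^{t(x)}f(x^-\cup(s,a),y)\,ds,\qquad \alpha=f/r.\tag{4}$$

Then $r$ is the joint density of $y$ and of the history of $A$ before $t(x)$ being $x^-$. By (2), $\alpha(x,y)$ is the intensity of the last event of $x$ under the conditional law of $A$ given all of $y$.

**Lemma 3.** *If $P$ is regular and the cut is tame, then $\alpha$ is tame on $\mathcal X_{m,n}$ and satisfies $1/\Lambda_n\le\alpha\le\Lambda_n$ there, where $\Lambda_n=(\Lambda/c)^{n+1}e^{|B|\Lambda T}$.*

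**Proof:** Both $f$ and $r$ are integrals of $p$ over the events of $A$ after $t(x)$. Write $p$ in the form (1). The two integrands have the same factors before $t(x)$, and that of $f$ has an extra factor in $[c,\Lambda]$ at $t(x)$. After $t(x)$, the factors of $A$ integrate to one, and the product of the factors of $B$ lies in $[c^ne^{-|B|\Lambda T},\Lambda^n]$. This gives the bounds.

Now replace $f$ in (4) by an approximating Gram function. When $x^-=\emptyset$, keep the first term, which is a bounded function of $y$. Every past that occurs is a function of $z$, and the integral acts only on $F$. The result is therefore a Gram function, so $r$ is tame. Since $r\ge p(x^-\cup y)$, (3) bounds it away from zero. Hence $f/r$ is tame. ∎

The next lemma turns approximate factorizations into an exact sampling rule.

**Lemma 4.** *Let $\theta$ be tame on $\mathcal X_{m,n}$, with $\delta\le\theta\le1-\delta$ for some $\delta>0$. For each $j\ge1$ there are a probability measure $\mu_j$ on a standard Borel space, probability densities $g_j(w|y)$ with respect to $\mu_j$ that lie between two positive constants depending on $j$, and a measurable $\phi_j(z,w)\in[0,1]$, such that almost everywhere*

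$$\theta(x,y)=\sum_{j\ge1}2^{-j}\int\phi_j(z,w)\,g_j(w|y)\,\mu_j(dw).$$

**Proof:** Call a function *elementary* if it has the form of one of these integrals. An elementary function is a Gram function in $L^2(\mu_j)$. We first show that every tame $\theta'$ with values in $[0,1]$ is within $2\epsilon$ of an elementary function.

Take $\langle F,G\rangle$ within $\epsilon$ of $\theta'$, with vectors in $\ell^2$. By rescaling and adding a coordinate, assume $\|G\|=1$ and $\|F\|\le C$. Let $\mu$ be the law of a sequence $\xi$ of independent standard normal variables. For $v\in\ell^2$ put $\xi(v)=\sum_i\xi_iv_i$, with value zero on the null set where the series diverges. Define

$$g(\xi|y)=1+\tfrac12\operatorname{sign}\xi(G(y)).$$

Under $\mu$, the mean of $\xi(F)\operatorname{sign}\xi(G)$ is $\sqrt{2/\pi}\,\langle F,G\rangle$. So under $g\,d\mu$, the variable $\sqrt{2\pi}\,\xi(F(z))$ has mean $\langle F,G\rangle$ and second moment at most $3\pi C^2$.

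Let $w$ consist of $q$ independent copies of $\xi$, so that its density lies in $[2^{-q},(3/2)^q]$. Let $\phi(z,w)$ be the average of the $q$ estimates, clipped to $[0,1]$. Clipping does not increase the distance to $\theta'$. The mean of $\phi$ is therefore within $\epsilon+C\sqrt{3\pi/q}$ of $\theta'$, which proves the claim.

Put $\theta_1=\theta$. Given $\theta_j$, choose an elementary $\gamma_j$ within $\delta2^{-j}$ of it and put $\theta_{j+1}=2\theta_j-\gamma_j$. This function is tame and is within $\delta2^{-j}$ of $\theta_j$. Hence every $\theta_j$ lies in $[0,1]$ almost everywhere, and the recursion can continue. Finally,

$$\theta=\sum_{i\le j}2^{-i}\gamma_i+2^{-j}\theta_{j+1},$$

and we let $j\to\infty$. ∎

A *sketch* of $y$ is a pair $(J,W)$ in which $J=j$ with probability $2^{-j}$ and $W$ has law $g_J(w|y)\mu_J(dw)$. Lemma 4 says that $\phi_J(z,W)$ has mean $\theta(x,y)$.

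**Proof of Lemma 2:** Consider the following experiment.

1. Draw $y$ from its marginal law. Let $n$ be $|y|$ plus an independent Poisson variable with mean one.
2. Given $y$ and $n$, draw $M$ from the Poisson law with mean $4T|A|\Lambda_n$.
3. If $M>0$, apply Lemma 4 to $\theta=\alpha/(2\Lambda_n)$ on $\mathcal X_{M,n}$, as Lemma 3 permits. Draw $M$ conditionally independent sketches $(J_i,W_i)$ of $y$.
4. Draw $M$ independent uniform proposals $e_i\in[0,2T]\times A$.
5. Start with $x=\emptyset$ and visit the proposals in $[0,T]$ in time order. Add $e_i$ to $x$ with probability $\phi_{J_i}(z,W_i)$, where $z$ is the past of $(x\cup e_i,y)$.

Put $I=(n,M,J_1,\dots,J_M)$ and $U=(I,W_1,\dots,W_M)$.

*The record $x\cup y$ has law $P$.* Given $y$ and $n$, the proposals form a Poisson process with rate $2\Lambda_n$ for each label. Each sketch is used at most once. So, given all proposals and all earlier decisions, the current proposal is kept with probability $\alpha/(2\Lambda_n)$. The null set in Lemma 4 is avoided almost surely, because $y$ and any subset of the proposals have a joint density. By the thinning theorem (Ogata 1981), points kept from a Poisson process of rate $\rho$ with probability $\alpha/\rho$ have intensity $\alpha$. Thus $x$ has the correct conditional law given $y$.

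*Given $U$, the labels in $B$ have bounded intensities that ignore $A$.* By Bayes' rule, $y$ has a conditional density $\pi_U$ supported on $|y|\le n$ and proportional to

$$\frac{f(\emptyset,y)}{(n-|y|)!}\prod_{i=1}^M g_{J_i}(W_i|y).$$

By (3) and Lemma 4, the ratio of any two of its values on the support is at most a constant $C(I)$. Define the intensities of $B$ from $\pi_U$ by (2). On the support, the numerator in (2) is at most $e^{|B|T}\sup\pi_U$ and the denominator is at least $\pi_U(y^{<t})$. These intensities are therefore at most $C(I)e^{|B|T}$.

*Given $U$, the labels in $A$ have bounded intensities that use only the past.* Put

$$\psi_i(s,a)=\frac{\phi_{J_i}\big((x^{<s}\cup(s,a),\,y^{<s}),\,W_i\big)}{2T|A|},$$

taking $\phi_{J_i}=0$ outside its domain. Given $U$ and $y$, the events kept up to time $t\le T$ have density

$$R_t(x)=\sum_\sigma\ \prod_{e\in x}\psi_{\sigma(e)}(e)\prod_{i\notin\sigma(x)}\Big(1-\sum_{a\in A}\int_0^t\psi_i(s,a)\,ds\Big).$$

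The sum is over injections $\sigma$ from $x$ to $\{1,\dots,M\}$. The last product is the probability that every other proposal is rejected or falls after $t$. Each of its factors is at least $1/2$, so the intensities given by (2) are at most $M/T$. They depend on $y$ only through $y^{<t}$. We also have $R_T(x)\le(M/T)^{|x|}$.

*These intensities define a GEM.* Given $U$, the record has density $\pi_U(y)R_T(x)$, which is the product (1) for the intensities just defined. The variable $U$ takes values in a standard Borel space, and its value with $n=M=0$ has probability $e^{-\rho}$ for some $0<\rho<\infty$.

Take $t_0=-1$. Let the latent label $u$ have intensity $\rho$ on $[-1,0)$ until its first event, and zero otherwise. Map the empty history of $u$ to the value $n=M=0$. The event time has a continuous law, so it can be mapped measurably to the remaining values of $U$ with the required distribution. Give the observed labels intensity zero before time $0$. This GEM generates $P$ and needs no edge from $A$ to $B\cup\{u\}$.

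*The GEM is tight.* We have shown that $K\le\kappa(I)$ for a finite function $\kappa$. Hence

$$\Pr(K>k\mid x\cup y)\le\frac{f(\emptyset,y)}{p(x\cup y)}\ \mathbb E\big[(M/T)^{|x|}\,\mathbf 1\{\kappa(I)>k\}\,\big|\,y\big].$$

For records of bounded size, the ratio is bounded by (3). The conditional law of $I$ depends only on $|y|$. All conditional moments of $M$ are finite, since $\Lambda_n$ is exponential in $n$ and $n-|y|$ is Poisson. The right side therefore tends to zero uniformly over records of bounded size. ∎

### 3.3 Piecewise continuous laws

Fix a finite set of lags $\mathcal T\subset[0,\infty)$ containing $0$. For a fixed list of labels, regard a history as its vector of event times. A *wall* is a hyperplane $t_j-t_i=\tau$ with $i\ne j$ and $\tau\in\mathcal T$. A *chamber* is a connected component of the complement of the walls. We call $P$ *piecewise continuous* if, for some $\mathcal T$, its density has a version that is uniformly continuous on each chamber.

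The cut density then has the same property. Indeed, let $(x,y)$ converge from within one chamber. For almost every $x'$, the history $x\cup x'\cup y$ eventually stays in one chamber. By (3) and dominated convergence, $f(x,y)$ converges.

A *crossing jump* of a cut is a point $(x,y)$, with all times in $(0,T)$, such that:

- it lies on exactly one wall;
- this wall relates an event of $x$ to an event of $y$ later than $t(x)$;
- the limits of $f$ from the two sides of the wall differ.

The lag of a crossing jump is necessarily positive.

**Theorem 2 (Jumps).** *Let $P$ be regular and piecewise continuous. A cut is tame if and only if it has no crossing jump. Hence $a$ is a definite cause of $b$ if and only if every cut with $a\in A$ and $b\in B$ has a crossing jump.*

**Proof:** Suppose there is a crossing jump on the wall $t-s=\tau$, where $s$ is a time in $x$ and $t$ is a time in $y$. Let $f^+$ and $f^-$ be the limits from $t-s>\tau$ and $t-s<\tau$, and put $\Delta=|f^+-f^-|$. In a small box around the point, $f$ is within $\Delta/8$ of the appropriate limit.

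Assume that $f$ is within $\Delta/8$ of $\langle F,G\rangle$ almost everywhere. By Fubini's theorem, we can fix all other times in the box so that this holds for almost all $(s,t)$. The past $z$ does not involve $t$, and $y$ does not involve $s$. We may therefore write $F(s)$ and $G(t)$.

Choose points in the box with $s_1<t_1-\tau<s_2<t_2-\tau<\cdots$, drawing them independently and uniformly from successive disjoint intervals. Almost surely every pair $(s_i,t_j)$ avoids the exceptional set. Then $\langle F(s_i),G(t_j)\rangle$ is within $\Delta/4$ of $f^+$ when $j\ge i$, and within $\Delta/4$ of $f^-$ when $j<i$.

Along a subsequence, $F(s_i)$ and $G(t_i)$ converge weakly to some $F_\infty$ and $G_\infty$. Both iterated limits of $\langle F(s_i),G(t_j)\rangle$ equal $\langle F_\infty,G_\infty\rangle$. This number is within $\Delta/4$ of both $f^+$ and $f^-$, a contradiction.

Conversely, suppose there is no crossing jump. Fix the ordered labels of $x$ and of $y$, and the number of events of $y$ before $t(x)$. This defines an open convex polytope. Call a wall *crossing* if it relates an event of $x$ to an event of $y$ after $t(x)$. Every other wall involves only $z$ or only $y$. These other walls divide the polytope into convex cells, and the indicator of each cell is a function of $z$ times a function of $y$. Polynomials in the event times are also Gram functions. By the Weierstrass theorem, it suffices to show that $f$ extends continuously to the closure of each cell $C$.

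Take $v$ in that closure, and a ball around $v$ that meets only walls through $v$. Any two chambers of $C$ that meet the ball can be joined by a segment, inside both $C$ and the ball, that passes through walls one at a time. Let $v'$ be one of the points of passage. All points of the segment $(v,v']$ lie in $C$, lie on the same single crossing wall, and border the same two chambers. The continuous extensions of $f$ from these two chambers agree on $(v,v']$, and hence at $v$. So all chambers of $C$ adjacent to $v$ give the same limit there. ∎

Some restriction on the competing models is necessary.

**Proposition 1.** *If tightness is not required, every regular piecewise continuous law is generated by a GEM in which no observed label is a cause of another.*

**Proof:** On each open dyadic cube of side $2^{-k}T$ contained in a chamber, let $p_k$ be the infimum of $p$ over the cube. Let $p_k(\emptyset)=p(\emptyset)$, and let $p_k=0$ elsewhere. Then $p_k$ increases to $p$ almost everywhere. Taking successive differences expresses $P$ as a countable mixture of the empty record and of uniform laws on cubes.

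Under each such law, one event with a prescribed label occurs in each of several disjoint intervals, independently. The intensity of each label then depends only on its own past. Encode the mixture index in a latent event before time $0$, as in Lemma 2. ∎

## 4 Statistical Processes and Definite Causes

### 4.1 Hawkes models and window models

A *bounded Hawkes model* has intensities

$$\lambda_l(t|h)=\Phi_l\Big(\sum_{(s,l')\in h^{<t}}\varphi_{l'l}(t-s)\Big).$$

Each $\Phi_l$ is continuous and strictly increasing, with values between two positive constants. Each kernel $\varphi_{l'l}$ is bounded on $(0,\infty)$, has finitely many discontinuities, and has one-sided limits everywhere, including at $0$. It vanishes unless $l'\to l$. An edge is *sharp* if the left and right limits of its kernel differ at some lag in $(0,T)$.

In a *window model*, each edge $l'\to l$ carries a nonempty finite set of windows $(\tau',\tau]$ with $0\le\tau'<\tau<T$. For each window we count the events of $l'$ whose age lies in it, truncating at a fixed positive cap. The intensity of $l$ is a free positive rate for each vector of counts. These are the timescale models of Gunawardana and Meek (2016), and they include the proximal models of Bhattacharjya, Subramanian and Gao (2018).

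In the next theorem only the true process belongs to one of these classes. The competing explanations are still all tight GEMs.

**Theorem 3 (Hawkes and Window Models).** *Let $P$ be generated by a GEM on $\mathcal G$, with any set $\mathcal O$ of observed labels, and let $a,b\in\mathcal O$ be distinct.*

*(a) For every bounded Hawkes model, $a$ is a definite cause of $b$ if and only if $\mathcal G$ has a directed path from $a$ to $b$ whose vertices are observed and whose edges are sharp.*

*(b) For a window model and Lebesgue-almost every choice of rates, $a$ is a definite cause of $b$ if and only if $\mathcal G$ has a directed path from $a$ to $b$ whose vertices are observed.*

**Proof:** In both cases $P$ is regular. Let $\mathcal T$ consist of $0$ and all kernel discontinuities or window endpoints. Both $p$ and $f$ are integrals of (1) over a history $w$ of further events. Let the remaining times converge from within a chamber. For almost every $w$, no event of $w$ is at a lag in $\mathcal T$ from a limiting time, so every intensity factor converges. The exponential factors converge by bounded convergence, and their limits do not depend on the chamber. Dominated convergence now shows that $P$ is piecewise continuous.

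Consider a point on a single wall, at which an event of $a'\in A$ precedes an event of $b'\in B$ by $\tau>0$. Only the intensity factor of the latter event can have different limits from the two sides. The jump of $f$ is therefore

$$\int D(w)\,Q(w)\,dw,\tag{5}$$

where $D$ is the jump of that factor and $Q>0$ is the product of the others. It vanishes unless $a'\to b'$. In case (a), it vanishes unless this edge is sharp.

Conversely, let $a'\to b'$ go from $A$ to $B$. Take $x=\{(s,a')\}$ and $y=\{(s+\tau,b')\}$, with $0<s<T-\tau$ and $\tau$ chosen as follows.

In case (a), suppose the edge is sharp and let $\tau$ be a lag at which its kernel jumps. Then $D$ has a fixed nonzero sign, so (5) is nonzero.

In case (b), let $\tau$ be the right endpoint of a window of the edge. The integrand of (5) is an entire function of the rates, bounded by $C^{|w|+1}$ on each compact complex set for some $C$. So (5) is analytic in the rates. Give $b'$ rate $2$ when this window is occupied and rate $1$ otherwise. Then $D\le0$ and $D(\emptyset)=-1$, so (5) is not identically zero. It thus vanishes only on a null set of rates. Discard these null sets for the finitely many cuts and edges.

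A cut now has a crossing jump exactly when an edge, sharp in case (a), goes from $A$ to $B$. This holds for every cut separating $a$ from $b$ exactly when such edges form a directed path from $a$ to $b$ within $\mathcal O$. Theorem 2 completes the proof. ∎

**Example 1.** Let $\mathcal O=\{a,b\}$, with edges $u\to a$, $u\to b$ and $a\to b$. The CA algorithm of Meek (2014) returns edges in both directions, just as it does when $a\to b$ is removed. For almost every window model on this graph, the observed law forces $a$ to be a cause of $b$.

**Example 2.** Exponential kernels jump only at lag zero. A bounded Hawkes model with such kernels has no definite causes, however strong its effects are.

### 4.2 A testable inequality

When a bound on two intensities is known, a cause can be certified from finitely many moments. Let $N_l(I)$ be the number of events of $l$ in the interval $I$.

**Proposition 2.** *Suppose that $a$ is not a cause of $b\ne a$ in a GEM with $\lambda_a,\lambda_b\le\Lambda$. Let $I_1,\dots,I_k$ be consecutive intervals of length $\eta$ in $[0,T-\tau]$, with $k\eta\le\tau$. Put $m_{ij}=\eta^{-2}\,\mathbb E[N_a(I_i)N_b(I_j+\tau)]$. Then*

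$$\Big|\sum_{i\ne j}\frac{m_{ij}}{j-i}\Big|\le\pi k\Lambda^2.$$

**Proof:** Generate $An(b)$ first, as in Lemma 1. Let $\eta\xi_i$ be the conditional mean of $N_a(I_i)$ given the history of $An(b)$. Then $\xi_i\in[0,\Lambda]$, and it depends only on that history before the end of $I_k$. Let $\zeta_j\in[0,\Lambda]$ be the average of $\lambda_b$ over $I_j+\tau$. This interval follows $I_k$, so $m_{ij}=\mathbb E[\xi_i\zeta_j]$. Now apply Hilbert's inequality $|\sum_{i\ne j}\xi_i\zeta_j/(j-i)|\le\pi\|\xi\|_2\|\zeta\|_2$ (Hardy, Littlewood and Pólya 1952). ∎

Suppose the cross-moment density of $a$ and $b$ jumps by $\Delta\neq0$ across lag $\tau$ at some point. As the intervals shrink to that point, the left side tends to $|\Delta|\,k\sum_{j=2}^k1/j$. The inequality therefore fails for large $k$ and small $\eta$. Its moments can be estimated by averaging over independent records. The required $k$ is exponential in $\Lambda^2/|\Delta|$, so we make no claim of practical efficiency.

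## 5 Discussion

Most work on causal discovery for event processes rests on the local independence graphs of Didelez (2008). After Meek (2014), Mogensen, Malinsky and Hansen (2018) and Mogensen and Hansen (2020) showed how to learn and represent Markov equivalence classes under partial observation. Kempf, Kilbertus and Manten (2026) characterize the equivalence classes of a related independence model on path spaces. Causal conclusions drawn from these classes rely on faithfulness. The two approaches are complementary. Example 1 finds a cause that independence statements cannot detect. Example 2 gives laws for which any claim that one type causes another needs an assumption beyond tightness.

Other work obtains identification by restricting the competing mechanisms. Abbring and van den Berg (2003) use event timing within mixed proportional hazards models. Jin and Huang (2026) use rank constraints within linear Hawkes models. Saccomano et al. (2024) separate the timescales of synaptic effects and common input. The idea that a jump is evidence of causation comes from regression discontinuity designs, where continuity in the absence of treatment is assumed (Hahn, Todd and van der Klaauw 2001). Here the competing mechanisms may be discontinuous at every scale. On the negative side, Jung and Lee (2026) give common-signal processes that match the mean and spectrum of a Hawkes process, whereas Lemma 2 matches the entire law. We know of no earlier necessary and sufficient condition for causation in nonparametric GEMs without faithfulness.

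Several tools are borrowed. Conditioning on the whole future of one process follows Sims (1972); see Florens and Fougère (1996) for noncausality in continuous time. Gram functions are a conditional form of Schur multipliers, whose connection with Bell inequalities is surveyed by Pisier (2012). Approximation by such kernels also appears in communication complexity (Linial and Shraibman 2009). Lemma 4 combines a half-space randomization like that of Duchi, Jordan and Wainwright (2018) with the successive corrections of Keane and O'Brien (1994). The exchange of limits in Theorem 2 is the argument of Grothendieck (1952).

The following questions remain open.

- Which laws have an explanation without a path from $A$ to $B$ whose intensities share one deterministic bound? Tameness is necessary, but the bound in Lemma 2 depends on the latent event.
- Which whole graphs are compatible with a given law? Theorem 1 decides each causal relation separately and does not distinguish direct from indirect causes.
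- How many records are needed to certify a cause when a bound on the intensities is known?
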